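# A Square-Root Law for the Communication Complexity of Decentralized Policy Evaluation with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning (MARL), a policy is evaluated by agents who observe a common trajectory but only their own rewards. With nonlinear function approximation, existing algorithms spend on the order of $\epsilon^{-2}$ communication rounds to reach an $\epsilon$-stationary point of the mean-squared projected Bellman error (MSPBE). In this paper, we determine how much communication this problem inherently requires. On networks of diameter $D$, the worst-case answer is $\widetilde\Theta(D+\sqrt D/\epsilon)$ rounds. The second term is the square root of the optimal rate $D/\epsilon^2$ of gradient methods on generic decentralized nonconvex problems. We first give an algorithm based on reward sketching whose round count is independent of the trajectory length, the parameter dimension and the number of agents. We then prove a matching lower bound for *every* randomized protocol with bounded message length, with no span, oracle or computational restriction. It holds for every discount factor and in every dimension above $\mathrm{polylog}(1/\epsilon)$.

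## 1 Introduction

Policy evaluation is the critic step of actor-critic methods. In cooperative MARL, the team reward is an average of locally observed rewards, so this step requires communication. Zhang et al. [1] formulated decentralized policy evaluation (DPE) with a nonlinear critic as a nonconvex-strongly-concave minimax problem and obtained a bound of $\mathcal O(\epsilon^{-2})$ rounds. Later work improved the sample complexity and the network dependence, but kept the exponent [2–4]. That exponent looks final, because it matches the lower bounds for generic decentralized nonconvex optimization [5, 6].

However, those bounds do not determine the cost of DPE. They concern arbitrary local objectives, whereas the objectives in DPE differ only through a bounded reward vector. They also apply only to algorithms that combine gradients in prescribed ways. We therefore ask: *how many rounds are necessary and sufficient when the agents may compute and send whatever they like?* Our contributions are as follows:

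- We propose reward sketching with gradient correction (RS-GC). It reaches an $\epsilon$-stationary point in $\mathcal O(D+\sqrt{D\log(1/\epsilon)}/\epsilon)$ rounds on every connected network. Its output is also an approximate global minimizer of a slightly regularized MSPBE.
- We prove that every protocol needs $\widetilde\Omega(D+\sqrt D/\epsilon)$ rounds on a path. To our knowledge, no unconditional lower bound polynomial in $1/\epsilon$ was previously known for this problem.
- For the lower bound, we construct a smooth landscape that depends *linearly* on a table of nearly minimal size, and whose stationary points all reveal the end of a hidden list. We then realize this landscape as an actual MSPBE.

Section 2 gives the model and related work. Sections 3 and 4 present the upper and lower bounds, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Problem formulation and related work

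### 2.1 Problem formulation of decentralized policy evaluation

We use the setting of [1]. There are $m\ge2$ agents on a connected graph of diameter $D$. All know the trajectory $(s_t,a_t,s_{t+1})_{t=1}^n$, the discount factor $\zeta\in(0,1)$ and the critic $V_\theta$, $\theta\in\mathbb R^p$. Only agent $i$ knows the rewards $\mathcal R_i(s_t,a_t)$. Define the following vectors in $\mathbb R^n$:
$$r_i=n^{-1/2}(\mathcal R_i(s_t,a_t))_t,\qquad \mathbf v(\theta)=n^{-1/2}(V_\theta(s_t))_t,\qquad \mathbf v^+(\theta)=n^{-1/2}(V_\theta(s_{t+1}))_t .$$
Let $A(\theta)\in\mathbb R^{p\times n}$ have columns $\nabla \mathbf v_t(\theta)$, and set
$$K=AA^\top,\qquad b=A(\zeta\mathbf v^+-\mathbf v),\qquad g_r=Ar+b,\qquad J_r=\tfrac12 g_r^\top K^{-1}g_r .\tag{1}$$
With $\bar r=\frac1m\sum_i r_i$, the empirical MSPBE is
$$J(\theta)=J_{\bar r}(\theta)=\max_\omega\frac1m\sum_{i=1}^mF_i(\theta,\omega),\qquad F_i(\theta,\omega)=\langle g_{r_i}(\theta),\omega\rangle-\tfrac12\omega^\top K(\theta)\omega .$$

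In [1], one round carries a $p$-dimensional vector over each edge. We also fix a precision, since otherwise a single real number could encode all rewards.

**Definition 1** (Protocol). *In each round, every agent may send each neighbor an arbitrary message of $pw$ bits, where $w=\lceil\log_2(mp/\epsilon)\rceil$. The agents know the graph, share random bits and have unlimited local computation.*

**Definition 2** (Communication Complexity). *A protocol is $\epsilon$-accurate if, for all rewards with $\|r_i\|\le1$, with probability at least $2/3$ every agent outputs a point $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$. Its communication complexity is its worst-case number of rounds.*

We write $\mathrm d^j$ for the $j$th derivative. All norms are Euclidean or induced operator norms. A tilde hides powers of $\log(mp/\epsilon)$.

### 2.2 Related work

**1) Decentralized policy evaluation:** With linear critics, logarithmically many rounds suffice [7–9]. For nonlinear critics, the guarantees come from minimax optimization [1–4]. Among these, DREAM [2] takes $\widetilde{\mathcal O}(\epsilon^{-2}/\sqrt{\mathrm{gap}})$ rounds, where gap is the spectral gap of the mixing matrix.

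**2) Surrogates and similarity:** Correcting a surrogate with true gradients is the idea of DANE and statistical preconditioning [10, 11], and of the iterative Hessian sketch [13]. In nonconvex problems, the resulting round count scales with the Hessian dissimilarity times the initial suboptimality [12]. Our correction step is of this kind. The additional observation is that one reward sketch reduces both factors at once.

**3) Oracle lower bounds:** Finding a stationary point takes $\Omega(\epsilon^{-2})$ gradient queries [14]. Recent multiscale constructions establish this exponent even in fixed dimension [15, 16]. Our landscape is multiscale too. Query bounds, however, do not constrain agents who hold complete descriptions of their own objectives.

**4) Unconditional communication lower bounds:** Query lower bounds have been lifted to communication lower bounds for local search and potential games [17, 18]. From that literature we take the use of auxiliary variables that copy local information. We also use:

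- the lifting theorem of Chattopadhyay et al. [19];
- XOR-shared records, as in garbled Bloom filters [20];
- tree traversal with few stored labels, as in [21, 22];
- a round-compressing network simulation, as in [23];
- the divergent spiral of Tsitsiklis and Van Roy [24].

### 2.3 Significance and challenges

A tight lower bound faces three obstacles. First, storing $Q$ table cells in a bounded reward vector weakens each by a factor of $Q^{-1/2}$, so the table must be small. Yet an agent who holds a small table can usually sample it and jump ahead along the descent path, as in Aldous's algorithm [25]. Second, a descent of $M$ steps must be encoded with gradients of order $M^{-1/2}$ and with no spurious stationary points, including saddles. Third, the objective must have the form (1), with regularity constants independent of $\epsilon$ and $p$. Table 1 summarizes the outcome.

**Table 1:** Rounds needed for $\|\nabla J\|\le\epsilon$ on a path of diameter $D$.

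| Result | Scope | Rounds |
|---|---|---|
| GT-GDA, GT-SRVR [1] | Gradient method | $\mathrm{poly}(D)\,\epsilon^{-2}$ |
| DREAM [2] | Gradient method | $\widetilde{\mathcal O}(D\epsilon^{-2})$ |
| Lower bounds [5, 6] | Generic objectives, restricted algorithms | $\Omega(D\epsilon^{-2})$ |
| **Corollary 2** | DPE, unrestricted computation | $\widetilde{\mathcal O}(D+\sqrt D\,\epsilon^{-1})$ |
| **Theorem 3** | DPE, all protocols | $\widetilde\Omega(D+\sqrt D\,\epsilon^{-1})$ |

## 3 Reward sketching with gradient correction

**1) The Algorithm:** Let $f=J+\frac\lambda2\|\theta\|^2$ for a small $\lambda>0$. The agents first average a random sketch of their rewards and build a common surrogate reward $\hat r$. Each agent then solves the single-agent problem for $\hat r$. Finally, they correct this solution using true gradients. Averages are computed on a spanning tree. Ties are broken by a public rule, so all agents hold the same iterates.

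**Algorithm 1** RS-GC at agent $i$.

1. Draw shared independent vectors $z_1,\dots,z_q\sim N(0,I_n)$. Clip each $\langle z_j,r_i\rangle$ to $[-10mq,10mq]$, and compute its network average $y_j$ to accuracy $q^{-1/2}$.
2. Set $\hat r=\frac1q\sum_jy_jz_j$ and $\hat f=J_{\hat r}+\frac\lambda2\|\theta\|^2$. Choose $\theta_0\in\arg\min_{\Theta}\hat f$.
3. For $t=0,1,\dots,\lceil\beta^2/(24\eta^2)\rceil+1$:
   - Average the vectors $g_{r_i}(\theta_t)$ and apply $K(\theta_t)^{-1}$ to obtain $\omega_t$.
   - Average the vectors $\nabla_\theta F_i(\theta_t,\omega_t)+\lambda\theta_t$ to obtain $\mathbf p_t$ with $\|\mathbf p_t-\nabla f(\theta_t)\|\le\eta$.
   - If $\|\mathbf p_t\|\le40\eta$, output $\theta_t$ and stop.
   - Otherwise set $\theta_{t+1}=\theta_t+h_t$, where
$$h_t\in\arg\min_{\|h\|\le1}\ \hat f(\theta_t+h)+\langle\mathbf p_t-\nabla\hat f(\theta_t),h\rangle+4\beta\|h\|^2.\tag{2}$$

**2) Theoretical Results of RS-GC:** We make the following assumption.

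**Assumption 1.** *For constants $L\ge1$ and $\mu>0$:*

*(a) (Boundedness) $\|r_i\|\le1$ for all $i$, and $\|b(0)\|\le L$;*

*(b) (Lipschitz Smoothness) $A$, $b$, $K$ and their first derivatives are $L$-Lipschitz;*

*(c) (Strong Concavity in Dual) $\mu I\preceq K(\theta)\preceq LI$ for all $\theta$.*

Parts (b) and (c) express the smoothness and strong concavity of $F_i$ used in [1], for all reward vectors in the unit ball and for bounded $\omega$. A restriction on $\omega$ is necessary: smoothness over all $\omega\in\mathbb R^p$, as literally assumed in [1], forces $J$ to be a convex quadratic (Lemma 10).

In this section and in Appendix A, $C$ and $\mathcal O(\cdot)$ depend only on $L$ and $\mu$. Set
$$\Delta=3+\frac{(L+\sqrt L)^2}{2\mu},\qquad\lambda=\frac{\epsilon^2}{8\Delta},\qquad\eta=\frac\epsilon{100},\qquad q=\Big\lceil \frac{Cp\log(1/\epsilon)}{\beta^2}\Big\rceil,$$
$$\Theta=\{\theta:\ \|\theta\|\le4\Delta/\epsilon,\ \|b(\theta)\|\le\sqrt{2L\Delta}+\sqrt L\}.$$

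**Theorem 1** (Convergence of RS-GC). *Under Assumption 1, let $\epsilon\le1/2$ and $\beta\in[\epsilon,1]$. RS-GC uses*
$$\mathcal O\big(D+\beta^{-2}\log(1/\epsilon)+D\beta^2\epsilon^{-2}\big)$$
*rounds. With probability at least $0.9$, all agents output the same $\theta$, and*
$$\|\nabla J(\theta)\|\le\epsilon,\qquad f(\theta)\le\min_{\mathbb R^p}f+3\beta .$$

Taking $\beta^2=\max\{\epsilon^2,\ \epsilon\sqrt{\log(1/\epsilon)/D}\}$ gives the following.

**Corollary 2.** *Under Assumption 1, every connected network admits an $\epsilon$-accurate protocol with $\mathcal O(D+\sqrt{D\log(1/\epsilon)}/\epsilon)$ rounds.*

**Remark 1.** The sketch is pipelined, so it pays for the diameter once. Each correction pays for it again. Balancing the two costs produces $\sqrt D$.

**Remark 2.** Step 2 is a global minimization and may take time exponential in $p$. Thus Theorem 1 concerns communication and does not improve the gradient-evaluation bounds of [1, 2]. For (2), the proof needs only a constrained stationary point that is no worse than $h=0$.

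## 4 A matching lower bound for all protocols

**1) The Construction:** Agents at the two ends of a path jointly hold a table with about $Q$ cells. The table hides a linked list of length $M$. Each record is split into shares at unrelated positions, which prevents jumping ahead. To find the end of the list, the agents must either cross the network about $M$ times or spend about $Q$ rounds transmitting the table.

We encode the list in a smooth function that is linear in the table. Its gradient is at least about $M^{-1/2}$ at every point that does not reveal the end of the list. Storing the table in bounded rewards scales this function by about $Q^{-1/2}$. Hence accuracy $\epsilon\approx(QM)^{-1/2}$ costs about $\min\{DM,Q\}$ rounds, and we take $Q\approx DM$.

**2) Theoretical Results:**

**Theorem 3** (Unconditional Lower Bound). *For every $\zeta\in(0,1)$ there are constants $L,C,c>0$ with the following property. Let $\epsilon\le c$, $D\ge1$ and $p\ge\log^C(1/\epsilon)$. There are a trajectory and a $C^\infty$ critic with $p$ parameters, satisfying Assumption 1 with this $L$ and $\mu=1$, for which every $\epsilon$-accurate protocol on the path of diameter $D$ uses at least*
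$$c\left(D+\frac{\sqrt D}{\epsilon\,w\log^{C}(1/\epsilon)}\right)$$
*rounds. This holds even if all rewards lie in $\{-1,0,1\}$.*

**Corollary 4.** *Fix $\zeta$, $\mu=1$ and a sufficiently large $L$. For every $p\ge\log^C(1/\epsilon)$, the worst-case communication complexity of DPE over networks of diameter $D$ is $\widetilde\Theta(D+\sqrt D/\epsilon)$.*

**Remark 3.** The hard Markov chain is a deterministic cycle, so its empirical and population MSPBEs coincide. When the second term dominates, its length is $n=\widetilde{\mathcal O}(p\sqrt D/\epsilon)$. This is essentially the shortest possible, because averaging the entire reward vectors takes about $D+n/p$ rounds.

**Remark 4.** For a linear critic, $A$ is constant, so one average of the vectors $Ar_i$ determines $J$. This takes $\mathcal O(D)$ rounds. The term $\sqrt D/\epsilon$ is therefore the worst-case communication cost of nonlinearity.

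## 5 Conclusion

We showed that DPE with smooth nonlinear critics has communication complexity $\widetilde\Theta(D+\sqrt D/\epsilon)$. The shared trajectory permits a quadratic saving over the generic rate, and no choice of messages or local computation permits more. Our hard critic is built for the purpose, and its smoothness is measured on average over the trajectory. It would be interesting to determine the complexity for specific neural architectures and for networks with large cuts.

# Supplementary Material

## A Proof of Theorem 1

Let $E=f-\hat f$. We first show that the sketch makes both the values and the curvature of $E$ small.

**Lemma 1** (Surrogate Error). *With probability at least $0.9$, for all $\theta\in\Theta$ and $\|h\|\le1$,*
$$|E(\theta)|\le\beta,\qquad\|\nabla E(\theta+h)-\nabla E(\theta)\|\le\beta\|h\|+\eta.\tag{3}$$

*Proof.* Let $\mathcal X\subset\mathbb R^n$ consist of the vectors
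$$A(\theta)^\top u,\qquad(\mathrm dA(\theta)[u'])^\top u,\qquad\frac{(\mathrm dA(\theta')[u']-\mathrm dA(\theta)[u'])^\top u}{\|\theta'-\theta\|+\eta},$$
where $\|u\|,\|u'\|\le1$ and $\|\theta\|,\|\theta'\|\le4\Delta/\epsilon+1$. These vectors have norm at most $C$. They are $C/\epsilon$-Lipschitz functions of at most $4p$ parameters, which range in a ball of radius $C/\epsilon$. Hence the covering number of $\mathcal X$ at scale $t$ is at most $(1+C/(\epsilon^2t))^{4p}$. Put $|e|_{\mathcal X}=\sup_{x\in\mathcal X}|\langle e,x\rangle|$. Dudley's entropy bound gives
$$\mathbb E|z_1|_{\mathcal X}\le C\sqrt{p\log(1/\epsilon)}.$$

By Chebyshev's inequality, clipping occurs with probability at most $0.01$. Write $\bar r=\|\bar r\|u_0$ with $\|u_0\|=1$, and $z_j=\gamma_ju_0+z_j^\perp$ with $z_j^\perp\perp u_0$. When there is no clipping,
$$\hat r-\bar r=\Big(\frac1q\sum_j\gamma_j^2-1\Big)\bar r+\frac{\|\bar r\|}q\sum_j\gamma_jz_j^\perp+\frac1q\sum_je_jz_j,\qquad|e_j|\le q^{-1/2}.$$
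The first term has expected seminorm at most $C/\sqrt q$. Given $\gamma$, the second is distributed as $\|\bar r\|\|\gamma\|z_1^\perp/q$, and $\mathbb E|z_1^\perp|_{\mathcal X}\le\mathbb E|z_1|_{\mathcal X}$ by Jensen's inequality. The third has seminorm at most $q^{-3/2}\sum_j|z_j|_{\mathcal X}$. By Markov's inequality, with probability at least $0.9$,
$$|\hat r-\bar r|_{\mathcal X}\le\delta:=C\sqrt{p\log(1/\epsilon)/q}.$$

On this event, $a(\theta)=A(\theta)(\bar r-\hat r)$ satisfies
$$\|a\|\le\delta,\qquad\|\mathrm da\|\le\delta,\qquad\|\mathrm da(\theta')-\mathrm da(\theta)\|\le\delta(\|\theta'-\theta\|+\eta)$$
on the ball of radius $4\Delta/\epsilon+1$. By (1),
$$E=\langle a,K^{-1}g_{\bar r}\rangle-\tfrac12\langle a,K^{-1}a\rangle .$$
On a unit ball centered in $\Theta$, the maps $K^{-1}$ and $K^{-1}g_{\bar r}$ and their first derivatives are bounded by $C$ and are $C$-Lipschitz. Every term of $E$ and $\nabla E$ contains a factor $a$ or $\mathrm da$. For $\delta\le1$, the product rule therefore bounds the two left sides of (3) by $C\delta$ and $C\delta(\|h\|+\eta)$. A large enough constant in $q$ makes $C\delta\le\beta\le1$. $\square$

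Next, we bound the number of corrections.

**Lemma 2** (Descent). *If (3) holds, RS-GC stops within its iteration limit at a point satisfying both conclusions of Theorem 1.*

*Proof.* Since $\|A\|\le\sqrt L$, we have $f(0)\le\Delta-3$ and $\{f\le\Delta\}\subset\Theta$. So $\Theta$ contains every point with $f\le f^*+3\beta$, where $f^*=\min f$. The first bound in (3) gives $f(\theta_0)\le f^*+2\beta$.

Suppose that $f(\theta_t)\le f^*+2\beta$. Compare $h_t$ with $h=0$ in (2), and integrate the second bound in (3) along $h_t$. This yields
$$f(\theta_{t+1})\le f(\theta_t)-\tfrac72\beta\|h_t\|^2+2\eta\|h_t\|.\tag{4}$$
In particular, $f(\theta_{t+1})\le f^*+3\beta$. If $\|h_t\|=1$, then (4) gives a decrease larger than $2\beta$, which is impossible. Thus $h_t$ is interior, and its first-order condition gives
$$\|\nabla f(\theta_{t+1})\|\le\|\nabla E(\theta_{t+1})-\nabla E(\theta_t)\|+8\beta\|h_t\|+\eta\le9\beta\|h_t\|+2\eta .$$
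If the stopping test fails at $t+1$, the left side exceeds $39\eta$, so $\beta\|h_t\|\ge4\eta$. By (4), $f$ then decreases by at least $3\beta\|h_t\|^2\ge48\eta^2/\beta$. This preserves the hypothesis $f\le f^*+2\beta$, and it can happen at most $\beta^2/(24\eta^2)$ times.

The output has $f\le f^*+3\beta$, so it lies in $\Theta$. There, $\|\nabla J\|\le41\eta+4\lambda\Delta/\epsilon<\epsilon$. $\square$

It remains to count rounds. By Lemma 8, Step 1 takes $\mathcal O(D+q/p)$ rounds. We have $\nabla J=\frac1m\sum_i\nabla_\theta F_i(\theta,\omega)$ at $\omega=K^{-1}g_{\bar r}$. On $\Theta$, the vectors averaged in Step 3 have norm at most $C$, and $\nabla_\theta F_i$ is $C$-Lipschitz in bounded $\omega$. So accuracy $\eta/(C\sqrt p)$ per coordinate suffices, and each iteration takes $\mathcal O(D)$ rounds. If a number overflows or the loop ends, which can happen only outside the event (3), the protocol gives up. This proves Theorem 1. $\square$

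## B Proof of Theorem 3

In this appendix, $c$ and $C$ depend only on $\zeta$. For a sufficiently large integer $\ell$ and an integer $k\ge1$, let
$$Q=2^\ell,\qquad M=2^{k+1}-1\le Q/2,\qquad d=2\ell^2,\qquad d'=12d\ell .$$
Let $B\ge C\ell$ be an integer. We write $\mathrm{poly}(\ell)$ for a bound of the form $C\ell^C$. Such bounds never depend on $B$ or $p$. Our derivative estimates use the product and chain rules in operator norm, which introduce no dependence on dimension.

We fix two $C^\infty$ functions:

- a nondecreasing $\chi$, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$;
- an odd $\tau$, with $\tau(t)=t$ on $[-4,4]$, $0\le\tau'\le1$, and $\tau$ constant on $[5,\infty)$. Thus $|\tau|\le5$.

### B.1 A hidden list in a small table

A *table* has $2\ell$ rows of $Q$ cells, and each cell holds $3d$ bits. A *key* $u\in\{\pm1\}^d$ specifies one cell in each row. Its *record* is the XOR of those cells. We split the record into a $2d$-bit integer $\mathrm{name}(u)$ and a key $\mathrm{next}(u)$.

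Fix a public key $u_1$. A table is *legal* if there are keys $u_2,\dots,u_M$ such that:

- for each $v\in\{1,\dots,M\}$, $u_v$ is the only key with name $v$;
- $\mathrm{next}(u_v)=u_{v+1}$ for $v<M$.

For each table bit, Alice and Bob each hold a block in $\{0,1\}^B$. The table bit is the inner product of their blocks modulo 2.

**Lemma 3** (Hardness of the List). *No public-coin protocol with at most $M-2$ messages and at most $cBQ$ bits announces $u_M$ with probability at least $2/3$ on all legal inputs.*

*Proof.* Draw a table as follows. Independently in each row, choose the cells of $u_2,\dots,u_M$ uniformly without replacement, avoiding the cell of $u_1$. Fill the table uniformly, subject to $u_v$ having record $(v,u_{v+1})$ for every $v$, where $u_{M+1}=u_1$.

Any other key contains only a proper subset of the cells of each $u_v$, so its record is uniform. Hence the table is illegal with probability at most $2^dM2^{-2d}\le1/Q$.

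Suppose that the protocol exists, and give the players uniform blocks consistent with the table. Fix the protocol's coins by averaging, apply Lemma 9, and fix the coins of the resulting tree. We obtain a deterministic algorithm that finds $u_M$ with probability at least $1/2$, using at most $M-2$ batches and $Q/8$ queries in total. Let each query reveal a whole cell. Append one batch that reads the cells of the output key. There are now at most $M-1$ batches and $Q/4$ queried cells.

Call $u_v$ *premature* if all its cells are queried in batches $1,\dots,v-1$. A correct output makes $u_M$ premature. We show that premature keys are unlikely.

Given the keys, we can generate the table on demand. Each newly queried cell receives a fresh uniform value, unless it is the last unqueried cell of some $u_v$. In that case it receives the value that makes the record correct. Now consider a modified experiment, in which the cell completing a premature key also receives a fresh value. The two experiments agree until the first premature key, so such a key occurs with the same probability in both.

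In the modified experiment, the answers to batches $1,\dots,t$ depend only on $u_1,\dots,u_{t+1}$ and the fresh values. Therefore the cells queried in batches $1,\dots,v-1$ depend only on $u_1,\dots,u_{v-1}$ and the fresh values. Conditionally on these, the $2\ell$ cells of $u_v$ are independent, and each is uniform among at least $Q/2$ possibilities. So each has been queried with probability at most $1/2$. A premature key thus occurs with probability at most $M2^{-2\ell}\le1/Q$, which is a contradiction. $\square$

### B.2 A landscape that is linear in the table

**Encoding.** By the Gilbert–Varshamov bound, there is a set $\mathcal C$ of $2^B$ unit vectors in $\{\pm(6B)^{-1/2}\}^{6B}$ with pairwise distances at least $1$. Encode each of the players' $d'Q$ blocks by a codeword. Concatenate these codewords and one fixed public codeword $\xi_0$ into a vector
$$\xi\in\mathbb R^N,\qquad N=6B(d'Q+1).$$
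Let $\xi[u]\in\mathcal C^{d'}$ list the blocks belonging to the cells of key $u$. The name and next fields of $u$ are fixed functions of $\xi[u]$.

We extend any function $\varphi$ on $\mathcal C^{d'}$ to $\mathbb R^{6Bd'}$ by
$$\widetilde\varphi(a)=\sum_{a'\in\mathcal C^{d'}}\varphi(a')\,\chi(2-16\|a-a'\|^2).$$
The summands have disjoint closed supports, and $\widetilde\varphi(a)=\varphi(a')$ when $\|a-a'\|\le1/4$.

For $y\in\mathbb R^d$ and $a\in\mathbb R^{6Bd'}$, define the smooth maps
$$\mathrm{rd}(y)=\xi[\operatorname{sgn}y]\prod_j\chi(|y_j|-1),\qquad\gamma(y)=\prod_j\chi(|y_j|-3),\qquad\bar\tau(a)=\sqrt{d'}\,\tau\Big(\frac{\|a\|}{\sqrt{d'}}\Big)\frac a{\|a\|}.$$
The norm $\|\mathrm{rd}(y)\|$ is at most $\sqrt{d'}$ and does not depend on $\xi$. The map $\bar\tau$ is the identity for $\|a\|\le4\sqrt{d'}$, and $\|\mathrm d\bar\tau\|\le1$.

**Registers.** Number the nodes of the complete binary tree of height $k$ by $1,\dots,M$ in post-order, so that the root is $M$. Write $h(v)$ for the height of $v$, and $v',v''$ for its left and right children.

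A *register* is a pair of variables $(y,a)$. The root has its own register. At each lower height, all left children share one register and all right children share another. There are $2k+1$ registers, and $(y_v,a_v)$ denotes the one used by $v$. Define
$$G_v=\gamma(y_v)\,\widetilde{\mathbf 1}_{\{\mathrm{name}=v\}}(a_v),\qquad\pi_v=\widetilde{\mathrm{next}}(a_v),\qquad\pi_0=u_1,$$
$$P_v=10\cdot2^{h(v)}\sum_{j=1}^d\big(5+\pi_{v-1,j}\,\tau(y_{v,j})\big)\in[0,\,100d\,2^{h(v)}].$$
The gate $G_v\in[0,1]$ tests whether the register holds $u_v$. The term $P_v$ pushes the register toward the key supplied by node $v-1$.

**Progress function.** Let $S_h=100d(h+1)2^h$, and define recursively
$$U_v=G_vS_{h(v)}+(1-G_v)U_v^\circ,\qquad U_v^\circ=\begin{cases}P_v,&v\text{ a leaf},\\ U_{v'}+G_{v'}(U_{v''}+G_{v''}P_v),&\text{otherwise.}\end{cases}\tag{5}$$
Expanding $U:=U_M$ gives
$$U=\sum_vI_v\big(G_vS_{h(v)}+R_vP_v\big).\tag{6}$$
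Here $I_M=1$, $I_{v'}=I_v(1-G_v)$ and $I_{v''}=I_{v'}G_{v'}$. Also, $R_v=1-G_v$ for a leaf, and $R_v=(1-G_v)G_{v'}G_{v''}$ otherwise.

**Lemma 4** (Structure of $U$). *In (a)–(c), regard $U$ as a polynomial in the quantities $G_v,P_v$, taken in their stated ranges.*

*(a) $U$ is nondecreasing in every $G_v$.*

*(b) For $v>1$, the product $I_vR_v$ contains the factor $G_{v-1}$.*

*(c) If $I_v=1$ and $\tilde v\ne v$ uses the same register, then $\partial U/\partial G_{\tilde v}=\partial U/\partial P_{\tilde v}=0$.*

*(d) Let $U^{(h)}$ be the sum of the terms of (6) with $h(v)=h$. It depends only on registers of height at least $h-1$, and $\|\mathrm d^jU^{(h)}\|\le2^h\mathrm{poly}(\ell)$ for $0\le j\le3$.*

*Proof.* (a) Since $S_h=2S_{h-1}+100d2^h$, induction gives $0\le U_v^\circ\le S_{h(v)}$ and $0\le U_v\le S_{h(v)}$. Monotonicity then follows inductively from (5).

(b) If $v$ is internal, then $v-1=v''$. If $v$ is a leaf, then $v-1$ is the left sibling of $v$ or of an ancestor of $v$.

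(c) Both derivatives are multiples of $I_{\tilde v}$. The nodes $v$ and $\tilde v$ have equal height and are not siblings. Let $o$ be the left child of their lowest common ancestor. One of $I_v,I_{\tilde v}$ contains the factor $1-G_o$, and the other contains $G_o$. So $I_v=1$ forces $I_{\tilde v}=0$.

(d) The dependence on registers follows from (6). Near any point, each register has at most one gate that is not identically zero. By (b), only $\mathcal O(k)$ terms of (6) are then nonzero. A term of height $h$ equals $2^h$ times a sum of two products of $\mathcal O(k)$ factors. In each product, all factors but one take values in $[0,1]$. Every factor has derivatives of orders $0$ to $3$ bounded by $\mathrm{poly}(\ell)$. The product rule gives the claim. $\square$

By (d), there is $\Lambda_0=\mathrm{poly}(\ell)$ such that the gradient of $U$ in any register of height $h$ has norm at most $\Lambda_02^h$. Put $\Lambda=8(\Lambda_0+1)$ and
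$$\mathcal F=\sum_{\text{registers }(y,a)}2^h\Big[\tfrac12\|y\|^2-\sum_j\tau(y_j)^2+\Lambda\Big(\tfrac12\|a\|^2-\langle\bar\tau(a),\mathrm{rd}(y)\rangle+\tfrac12\|\mathrm{rd}(y)\|^2\Big)\Big]-U,\tag{7}$$
where $h$ is the height of the register. Only the inner products depend on $\xi$, and they do so linearly.

**Lemma 5** (No Spurious Stationary Points). *Let the table be legal, and let $\epsilon_1=c/\sqrt{d'}$. If the gradient of $\mathcal F$ in each register of height $h$ has norm at most $\epsilon_12^h$, then $\operatorname{sgn}y_M=u_M$.*

*Proof.* *Step 1: the registers read correctly.* The gradient in $a$ gives
$$\|a-\mathrm d\bar\tau(a)^\top\mathrm{rd}(y)\|\le(\Lambda_0+1)/\Lambda=1/8 .$$
Hence $\|a\|\le\sqrt{d'}+1/8$. So $\bar\tau$ is the identity near $a$, and $\|a-\mathrm{rd}(y)\|\le1/8$.

When $\gamma(y)>0$, we have $\mathrm{rd}(y)=\xi[\operatorname{sgn}y]$. The extended functions of $a$ are then locally constant and return the record of $\operatorname{sgn}y$. By legality,
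$$G_v>0\iff\gamma(y_v)>0\text{ and }\operatorname{sgn}y_v=u_v.\tag{8}$$
In that case $G_v=\gamma(y_v)$ and, if $v<M$, $\pi_v=u_{v+1}$.

*Step 2: reading has little effect on $y$.* In every register, $\nabla_aU=0$. If $\gamma(y)>0$, this follows from local constancy. If $\gamma(y)=0$, the gates of this register vanish for every $a$, and by Lemma 4(b) its pointers occur only multiplied by those gates.

Consequently $\Lambda\|a-\mathrm{rd}(y)\|\le\epsilon_1$. The contribution of the $\Lambda$-term of (7) to $2^{-h}\partial_{y_j}\mathcal F$ is $\Lambda\langle\mathrm{rd}(y)-a,\partial_j\mathrm{rd}(y)\rangle$, which is at most $C\sqrt{d'}\epsilon_1$ in absolute value. For small $c$, we obtain
$$\big|y_j-2\tau(y_j)\tau'(y_j)-2^{-h}\partial_{y_j}U\big|\le\tfrac12.\tag{9}$$

*Step 3: every node with $I_v=1$ has $G_v=1$.* Suppose otherwise, and choose a counterexample $v$ of minimum height. By Lemma 4(a) and (c), there is $\kappa_v\ge0$ such that
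$$\partial_{y_{v,j}}U=\kappa_v\,\partial_{y_{v,j}}G_v+10\cdot2^{h(v)}R_v\,\pi_{v-1,j}\,\tau'(y_{v,j}).$$
If $R_v>0$, then $\pi_{v-1}=u_v$, by Lemma 4(b) and Step 1. Moreover, $u_{v,j}\,\partial_{y_{v,j}}G_v\ge0$. For $G_v>0$ this follows from (8), and for $G_v=0$ the gradient of the nonnegative function $G_v$ vanishes.

Put $t_j=u_{v,j}y_{v,j}$. Multiplying the expression in (9) by $u_{v,j}$ gives
$$t_j-\big(2\tau(t_j)+10R_v\big)\tau'(t_j)\ge-\tfrac12\qquad\text{for every }j.\tag{10}$$

If $0<G_v<1$, then some $t_j$ lies in $(3,4)$. The left side of (10) is then at most $-t_j<-3$, a contradiction.

If $G_v=0$, then $R_v=1$. This is immediate for a leaf. For an internal node, $I_{v'}=1$, so $G_{v'}=1$ by minimality. Then $I_{v''}=1$, so $G_{v''}=1$ as well. By (8), some $t_j$ is less than $4$. If $t_j\le-1$, the left side of (10) is at most $-1$, because $2\tau+10\ge0$. If $-1<t_j<4$, it equals $-t_j-10<-9$. Both cases contradict (10).

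Since $I_M=1$, we conclude that $G_M=1$, and (8) finishes the proof. $\square$

We now rescale the registers. Let $\sigma_h=2^{(h-k)/2}\le1$.

**Lemma 6** (Rescaled Landscape). *Suppose $p-1\ge(2k+1)(d+6Bd')$. There are smooth maps $\Psi_0,\dots,\Psi_k:\mathbb R^{p-1}\to\mathbb R^N$, independent of the players' inputs, with*
$$\|\mathrm d^j\Psi_h(x)\|\le\sigma_h^{-j}\qquad(\|x\|\le3,\ 0\le j\le3).\tag{11}$$
*For every legal input, $f_\xi=\sum_h\sigma_h^2\langle\xi,\Psi_h\rangle$ satisfies:*

*(a) $\langle x,\nabla f_\xi(x)\rangle\ge0$ whenever $\|x\|\ge1$;*

*(b) if $\|\nabla f_\xi(x)\|\le M^{-1/2}/\mathrm{poly}(\ell)$, then the signs of $d$ fixed coordinates of $x$ form $u_M$.*

*Proof.* Set aside the terms $\frac12\|y\|^2$ and $\frac\Lambda2\|a\|^2$ of (7), and group the other terms by height. The group of height $h$, which includes $-U^{(h)}$, has the form $2^h\langle\xi,\Xi_h\rangle$ with $\Xi_h$ independent of the inputs. Indeed, a public scalar function is represented by multiplying it by $\xi_0$ in the public block. The function $\langle\bar\tau(a),\xi[u]\rangle$ is represented by placing $\bar\tau(a)$ in the blocks of $u$, which is an isometric embedding.

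By Lemma 4(d), both $\Xi_h$ and $\langle\xi,\Xi_h\rangle$ have derivatives of orders $0$ to $3$ bounded by $\mathrm{poly}(\ell)$. They depend only on registers of height at least $h-1$.

Split $x$ into one block per register and a remainder $x_*$. Set each register of height $h$ equal to $\Gamma/\sigma_h$ times its block, where $\Gamma\ge1$. Then
$$2^{-k}\mathcal F+\tfrac12\Gamma^2\|x_*\|^2=\mathcal Q(x)+\sum_h\sigma_h^2\langle\xi,\Xi_h\rangle,\tag{12}$$
where $\mathcal Q$ is a quadratic form with $\Gamma^2I\preceq\nabla^2\mathcal Q\preceq\Lambda\Gamma^2I$. In the variable $x$, we have $\|\mathrm d^j\Xi_h\|\le\mathrm{poly}(\ell)(\Gamma/\sigma_h)^j$.

The sum in (12) has gradient of norm at most $\Gamma\Lambda_1$, where $1\le\Lambda_1=\mathrm{poly}(\ell)$ does not depend on $\Gamma$. Choose $\Gamma=\Lambda_1$. The inner product of $x$ with the gradient of (12) is then at least $\Gamma^2(\|x\|^2-\|x\|)$.

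Add $\mathcal Q\xi_0$ to the public block of $\Xi_k$. Let $\Psi_h=\Xi_h/\Gamma'$, with $\Gamma'=\mathrm{poly}(\ell)$ large enough for (11). Then $\Gamma'f_\xi$ equals (12), which proves (a).

The gradient of $\mathcal F$ in a register of height $h$ has norm at most $\Gamma'2^{(k+h)/2}\|\nabla f_\xi\|$. So Lemma 5 applies once $\|\nabla f_\xi\|\le\epsilon_12^{-k/2}/\Gamma'$, which proves (b). $\square$

### B.3 Realizing the landscape as an MSPBE

**Lemma 7** (Realization). *Given maps satisfying (11), there are a cycle of $n=2p+4+2(k+1)(N+1)$ states and a smooth critic with parameter $\theta=(x,z)\in\mathbb R^{p-1}\times\mathbb R$ that satisfy Assumption 1 with $\mu=1$ and $L=L(\zeta)$. The cycle contains $k+1$ disjoint groups of $N$ states with the following property.*

*Suppose $\|\bar r\|\le1$, and $\bar r$ equals $r^\circ\in\mathbb R^N$ on each group and zero elsewhere. Suppose also that $f=\sum_h\sigma_h^2\langle r^\circ,\Psi_h\rangle$ satisfies $\langle x,\nabla f(x)\rangle\ge0$ for $\|x\|\ge1$. Then, for $\epsilon\le1$,*
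$$\|\nabla J(x,z)\|\le\epsilon\quad\Longrightarrow\quad\|\nabla f(x)\|\le C\sqrt{k+1}\,\epsilon .$$

*Proof.* We specify the normalized values $\mathbf v_t(\theta)$. A *null state* has value identically zero and contributes nothing to $A$, $K$ or $b$. A state of value $\varphi$ followed by a null state contributes $-\varphi\nabla\varphi$ to $b$.

*Step 1: confining $x$.* Use $p$ states, each followed by a null state, with values $x_1,\dots,x_{p-1}$ and $\phi(\|x\|)$, where
$$\phi(t)=\Big(9-2\int_0^tu\,(1-\chi(u-1))\,du\Big)^{1/2}\ge\sqrt5 .$$
They contribute $K_x=I+\nabla\phi\nabla\phi^\top$ and $b_x=-\chi(\|x\|-1)x$. Their MSPBE is $H(\|x\|)$, where
$$H(t)=\frac{\chi(t-1)^2}{2\big(t^{-2}+(1-\chi(t-1))^2\phi(t)^{-2}\big)}.$$
We have $H=0$ for $t\le1$ and $H=t^2/2$ for $t\ge2$. On $[1,2]$, the bracket in the denominator has derivative at most $-\frac14+\frac4{25}<0$. Hence $H'\ge0$ everywhere.

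*Step 2: confining $z$.* Let $\lambda_0=\zeta/2$ and $\varrho(t)=\sqrt{1+\lambda_0^2t^2}$. Define a spiral by
$$X+\mathrm iY=\varrho e^{-\mathrm i\vartheta},\qquad\vartheta'=\sqrt{1-\varrho'^2}/\varrho,\qquad\vartheta(0)=0 .$$
It has unit speed and bounded derivatives of orders $1$ to $3$.

Use three consecutive states with values $X/\sqrt2$, $Y$ and $-X/\sqrt2$, followed by a null state. Evaluate them at $t=z_0+z$, with $z_0$ chosen below. They contribute $1$ to $K_{zz}$. Their contribution to $b_z$ is
$$\psi(t)=\tfrac\zeta{\sqrt2}(X'Y-XY')-(XX'+YY')=\tfrac\zeta{\sqrt2}\sqrt{1+\lambda_0^2(1-\lambda_0^2)t^2}-\lambda_0^2t .$$
Because $\frac\zeta{\sqrt2}\sqrt{1-\lambda_0^2}>\lambda_0$, we have $\psi\ge c$, and $\psi'$ has a negative limit at $-\infty$ and a positive limit at $+\infty$. Also, $\psi''$ is positive and bounded. It follows that $(\psi^2/2)''=\psi'^2+\psi\psi''\ge c$ on $\mathbb R$.

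The states defined so far have MSPBE
$$J_0(x,z)=H(\|x\|)+\tfrac12\psi(z_0+z)^2 .$$

*Step 3: reward states.* Let $\alpha=\alpha_0/\sqrt{k+1}$, where $\alpha_0>0$ is a small constant. The map $\bar\Psi_h=(\Psi_h,\sqrt{4-\|\Psi_h\|^2})$ has constant norm $2$ and satisfies (11) up to a constant factor. For each $h$, add $N+1$ states, each followed by a null state, with values
$$W_h(x,z)=\alpha\,\chi(3-\|x\|)\,\chi(3-|z|)\,\sigma_h^3\,\tau(z/\sigma_h)\,\bar\Psi_h(x).$$
These values are extended by zero for $\|x\|\ge3$. The first $N$ of the states form group $h$.

The map $W=(W_h)_h$ is supported in $\{\|x\|\le3,\ |z|\le3\}$, and $\|\mathrm d^jW\|\le C\alpha_0$ for $0\le j\le3$. The map $\Phi=\alpha(\sigma_h^2\bar\Psi_h)_h$ has constant squared norm $\kappa\le4\alpha_0^2$. Choose $z_0$ with $\psi'(z_0)=\kappa$. For small $\alpha_0$, such a point exists and $|z_0|\le C$.

The new states add $\nabla W\nabla W^\top$ to $K$ and $\nabla W(\bar r-W)$ to $g_{\bar r}$, where $\bar r$ is restricted to these states. Therefore Assumption 1 holds with $\mu=1$ and $L=L(\zeta)$. Since $b$ is bounded by $C$ on the support of $W$, we also have
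$$\|\mathrm d^j(J-J_0)\|\le C\alpha_0\quad\text{on }\mathbb R^p,\qquad j=1,2.\tag{13}$$

*Step 4: stationary points.* Suppose $\|\nabla J(x,z)\|\le\epsilon\le1$. Since $H'(t)=t$ for $t\ge2$, (13) forces $\|x\|<2$. It also gives $\partial_z^2J\ge c$ and $\|\partial_z\nabla_xJ\|\le C\alpha_0$ everywhere. Hence
$$|z|\le C\big(\epsilon+|\partial_zJ(x,0)|\big),\qquad\|\nabla_xJ(x,0)\|\le\epsilon+C\alpha_0|z|.\tag{14}$$

Near $(x,0)$ we have $W=z\Phi(x)$, with $\|\Phi\|^2=\kappa$ and $\langle\bar r,\Phi\rangle=\alpha f$. There, exactly,
$$g_{\bar r}=\big(b_x+z\alpha\nabla f,\ \ \psi(z_0+z)+\alpha f-\kappa z\big),\qquad K=\operatorname{diag}\big(K_x+z^2\nabla\Phi\nabla\Phi^\top,\ 1+\kappa\big).$$
Using $\psi'(z_0)=\kappa$, we obtain
$$\partial_zJ(x,0)=\alpha\,b_x^\top K_x^{-1}\nabla f,\qquad\nabla_xJ(x,0)=H'(\|x\|)\frac x{\|x\|}+\frac{\psi(z_0)+\alpha f}{1+\kappa}\,\alpha\nabla f .$$
The first quantity is at most $2\alpha\|\nabla f\|$ in absolute value. In the second, the coefficient of $\alpha\nabla f$ is at least $c$, because $|\alpha f|\le2\alpha_0$. The two summands have nonnegative inner product, since $H'\ge0$ and $H'=0$ on $[0,1]$. Thus (14) yields
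$$c\,\alpha\|\nabla f\|\le\|\nabla_xJ(x,0)\|\le\epsilon+C\alpha_0\big(\epsilon+2\alpha\|\nabla f\|\big).$$
For small $\alpha_0$, the last term is absorbed into the left side, which proves the lemma. $\square$

### B.4 Completing the proof

Label the agents $0,\dots,D$. The *left team* consists of the first $\lfloor D/4\rfloor+1$ agents, and the *right team* of the last $\lfloor D/4\rfloor+1$. Each team is a fraction $\nu\ge1/4$ of the agents. The distance between the teams is $D'\ge D/2$. Let $T$ be the number of rounds of an $\epsilon$-accurate protocol. Put
$$Z=\epsilon^{-1}\log^{-C_1}(1/\epsilon)$$
for a large constant $C_1$.

*Case 1: $Z\le64\sqrt D$.* It suffices to show $T\ge D/2$. Take $\mathbf v=(\theta_1,0,\dots,\theta_p,0)$, so that $\nabla J=\theta-A\bar r$. Give the right team rewards that are all $+1$ or all $-1$, and give the other agents zero. The two values of $A\bar r$ are at distance $\sqrt2\nu>2\epsilon$, so the two instances have no common solution. Agent $0$ cannot distinguish them in fewer than $D/2$ rounds.

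*Case 2: $Z>64\sqrt D$.* Choose $k$ and $\ell$ so that
$$\frac Z{8\sqrt D}\le M\le\frac Z{2\sqrt D},\qquad Z\sqrt D\le Q\le2Z\sqrt D .$$
Then $15\le M\le Q/2$, $QM\le Z^2$ and $\ell=\Theta(\log(1/\epsilon))$. Let $B$ be the largest integer allowed by Lemma 6. The hypothesis on $p$ gives $B\ge C\ell$, and maximality gives $p\le B\,\mathrm{poly}(\ell)$. Use the critic of Lemmas 6 and 7, for which $n\le BQ\,\mathrm{poly}(\ell)$.

**Rewards.** Write $\xi=\xi^{\rm A}+\xi^{\rm B}$, where $\xi^{\rm A}$ keeps Alice's blocks and $\xi_0$, and $\xi^{\rm B}$ keeps Bob's blocks. Let $\rho=\sqrt{6B/n}$. On each group of states, set $r_i=\rho\xi^{\rm A}$ for the left team and $r_i=\rho\xi^{\rm B}$ for the right team. All other rewards are zero. The unnormalized rewards lie in $\{-1,0,1\}$, and $r^\circ=\nu\rho\xi$.

By Lemmas 6(a) and 7, a correct output $(x,z)$ on a legal input satisfies
$$\|\nabla f_\xi(x)\|\le\frac{C\sqrt{k+1}\,\epsilon}{\nu\rho}\le\mathrm{poly}(\ell)\sqrt Q\,\epsilon\le\frac{\mathrm{poly}(\ell)}{\log^{C_1}(1/\epsilon)}\,M^{-1/2}.$$
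For large $C_1$ and small $\epsilon$, Lemma 6(b) shows that this output reveals $u_M$.

**Simulation.** Alice simulates all agents outside the right team, and Bob simulates all agents outside the left team. Each needs from the other only the messages that leave the other's team.

Information travels one edge per round. Hence the right team's outgoing messages up to round $t$ let Alice compute the left team's outgoing messages up to round $t+D'$. The same holds for Bob with the teams exchanged. They can therefore exchange these messages in batches of $D'$ rounds. At the end, Alice announces the key read from the output of agent $0$.

This protocol uses at most $2\lceil T/D'\rceil+1\le4T/D+3$ messages and at most $2Tpw+d$ bits. By Lemma 3, either $4T/D+3>M-2$ or $2Tpw+d>cBQ$. Therefore
$$T\ge\min\Big\{\frac{DM}6,\ \frac Q{w\,\mathrm{poly}(\ell)}\Big\}\ge\frac{c\sqrt D}{\epsilon\,w\log^C(1/\epsilon)} .$$
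If this bound is smaller than $D/2$, use the instance of Case 1 instead. The larger of the two bounds is at least half their sum, which proves Theorem 3. $\square$

## C Supporting lemmas

**Lemma 8** (Pipelined Averaging). *Suppose each agent holds $N$ numbers of magnitude at most $X$, where $1\le X\le(Cmp/\epsilon)^C$. All agents can learn the same approximations to the $N$ averages, with error at most $1/X$, in $\mathcal O(D+N/p)$ rounds.*

*Proof.* Round the numbers to multiples of $1/X$. Partial sums then have $\mathcal O(w)$ bits, so $p$ of them cross an edge in $\mathcal O(1)$ rounds. Pipeline the sums up a breadth-first tree, which has depth at most $D$, and pipeline the totals back down. $\square$

**Lemma 9** (Round-Preserving Lifting). *There is an absolute constant $C$ such that the following holds for $n_0\ge2$ and $B\ge C\log n_0$. Let Alice and Bob each hold $n_0$ blocks of $B$ bits. Consider a protocol with $\mathsf r$ messages and $\mathsf c\le2Bn_0$ bits. There is a randomized query algorithm that makes $\mathcal O(\mathsf c/B+1)$ queries in at most $\mathsf r$ batches and, on every input $\mathsf z\in\{0,1\}^{n_0}$, outputs a transcript. Its output is within total variation distance $2^{-\Omega(B)}$ of the protocol's transcript on uniform blocks whose inner products modulo 2 equal $\mathsf z$.*

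*Proof.* This is Theorem 5.1 of [19] for the inner-product gadget, whose discrepancy is at most $2^{-B/2}$. $\square$

**Lemma 10** (Smoothness over Unbounded Duals). *If $K\succ0$ and every $\nabla F_i$ is Lipschitz on all of $\mathbb R^p\times\mathbb R^p$, then $J$ is a convex quadratic.*

*Proof.* The map $\nabla_\omega F_i=g_{r_i}(\theta)-K(\theta)\omega$ is Lipschitz in $\theta$, uniformly in $\omega$. Letting $\|\omega\|\to\infty$ shows that $K$ is constant. Then $\nabla_\theta F_i=\mathrm dg_{r_i}(\theta)^\top\omega$, and the same argument shows that $\mathrm dg_{r_i}$ is constant. So $g_{\bar r}$ is affine, and (1) gives the claim. $\square$
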